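# Minimax rates and uniform inference in convolutional autoregressive models for functional time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional time series; Minimax rates; Spline methods; Sieve estimation; Confidence bands

## ABSTRACT

We study the stationary convolutional functional autoregressive model of Liu, Xiao and Chen (2016), with Ornstein–Uhlenbeck noise of unknown parameters, when $T$ curves are recorded on an equally spaced grid of mesh $1/N$. For stable models whose convolution functions lie in a Hölder ball of any smoothness $\zeta>0$, we show that for large $T$ and every $N$ the minimax $L_2$ error has order $T^{-\zeta/(2\zeta+1)}+N^{-\zeta}$. In the maximum norm, $T$ is replaced by $T/\log T$. The rates are attained by a spline estimator that combines high-order interpolation with instrumental variables. The original estimator, based on linear interpolation, can fail to attain them when $\zeta>2$. We also prove a uniform Gaussian approximation when the number $k$ of basis functions diverges, $k\log^5k=o(T)$, and $k$ is at most a specified multiple of $N$. Under undersmoothing it gives asymptotically exact simultaneous confidence bands.

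## 1. Introduction

Functional autoregression (Bosq, 2000) describes a sequence of curves through linear operators acting on the past. Liu et al. (2016) took these operators to be convolutions. In the resulting CFAR($p$) model, each lag is represented by one function $\phi_i$ of one variable, which they estimated with $k$ cubic B-splines after interpolating the observed curves linearly.

Their theory has two steps. Their Theorems 3 and 5 give a central limit theorem for fixed $k$ and known noise parameters, when the number of curves $T$ and the grid size $N$ satisfy $N^2/T\to\infty$. Their Theorems 4 and 6 then bound the limiting bias by $O(k^{-\zeta+3/2})$ and the limiting variance by $O(k)$, for smoothness $\zeta\in\{2,3,4\}$. Balancing these bounds suggests the rate $T^{-(2\zeta-3)/(4\zeta-4)}$. They give neither a lower bound nor a result in which $k$ grows with $T$.

To our knowledge, later work has not settled these questions. Mas and Roche (2026) obtained minimax prediction rates for the unstructured first-order functional autoregression with completely observed curves. Zhang et al. (2025) obtained minimax rates for learning a convolution kernel from independent input–output pairs, when the normal operator is compact. The CFAR model is of a different kind: its information operator is not compact, and the problem is well posed. The effect of discrete sampling has been studied for mean functions by Cai and Yuan (2011), where a common grid produces a term $N^{-\zeta}$, and for functional linear regression by Sphabmixay (2026) and Yan and Yao (2026). In the CFAR model, a smooth function must be recovered from grid values of rough curves that serve as both responses and regressors.

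Working with Ornstein–Uhlenbeck (O–U) noise and the stable Hölder classes of Section 2, we make three contributions. First, we reduce the sieve bias to $O(k^{-\zeta})$ and prove finite-sample error bounds with unknown noise parameters. They cover the estimator of Liu et al. (2016), provided its correlation parameter is estimated within a compact interval. Second, we determine the minimax rate jointly in $T$ and $N$, for every $\zeta>0$ and every $L_\nu$ loss. Attaining it for $\zeta>2$ calls for a new estimator, because linear interpolation leaves an error of order $N^{-2}$. Third, we obtain limit distributions and simultaneous confidence bands for growing $k$. The following table compares the $L_2$ rates for $\zeta=4$ and cubic splines.

| | Rate | Grid size required |
|---|---|---|
| Liu et al. (2016), by balancing their bounds | $T^{-5/12}$ | $N/T^{1/2}\to\infty$ |
| Their estimator, by Theorem 1 below | $T^{-4/9}$ | $N\gtrsim T^{2/9}$ |
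| New estimator, by Theorem 2 below | $T^{-4/9}$ | $N\gtrsim T^{1/9}$ |

Neither entry of the last row can be improved by any estimator.

Several of our tools are established ones. Deriving uniform rates from the maximum-norm stability of a sieve projection follows Huang (2003) and Chen and Christensen (2015), and our treatment of banded matrices follows Demko et al. (1984). Instrumental variables have been used in functional regression to handle endogeneity (Johannes, 2016). The number of knots is selected by the method of Lepskii (1991). Stopping a martingale and completing its variance goes back to Dvoretzky (1972); for high-dimensional versions see Belloni and Oliveira (2018), Cattaneo et al. (2022) and Su and Sun (2026). The passage from a Gaussian approximation to a band follows Chernozhukov et al. (2014).

Section 2 specifies the parameter classes, Section 3 defines the estimator, and Section 4 states the results. The proofs are in the Appendix.

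We write $\|\cdot\|_\nu$ for the $L_\nu$ norm, summed over components for a vector of functions. For vectors, $|\cdot|_\nu$ is the $\ell_\nu$ norm, and for matrices $\|\cdot\|_\nu$ is the induced norm. For $\zeta>0$ and $j_0=\lceil\zeta\rceil-1$, the Hölder norm is
$$\|f\|_{(\zeta)}=\max_{j\le j_0}\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(j_0)}(x)-f^{(j_0)}(y)|}{|x-y|^{\zeta-j_0}}.$$
Positive constants $c,C,c_0,N_0,T_0$ may depend on the quantities $p,L,\lambda,\zeta,r,q$ introduced below and on a finite loss exponent $\nu$. They do not depend on $T$, $N$, $k$ or the true parameter.

## 2. Convolutional functional autoregressive models

For a function $h$ on $[-1,1]$, let $A_hg(s)=\int_0^1h(s-u)g(u)\,du$, $s\in[0,1]$. The CFAR($p$) model is
$$X_t=\sum_{i=1}^pA_{\phi_i}X_{t-i}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1}$$
The $\varepsilon_t$ are independent centered O–U processes on $[0,1]$ with covariance $\gamma(u,v)=\sigma^2e^{-\rho|u-v|}/(2\rho)$. Write $\boldsymbol\phi=(\phi_1,\dots,\phi_p)$. Let $\Psi_0$ be the identity and $\Psi_\ell=\sum_{i=1}^{\min(p,\ell)}A_{\phi_i}\Psi_{\ell-i}$ for $\ell\ge1$.

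**Definition 1.** Fix $p\ge1$, $L\ge1$ and $0<\lambda<1$. The class $\Theta_\zeta$ consists of all $\theta=(\boldsymbol\phi,\rho,\sigma)$ such that
$$\max_i\|\phi_i\|_{(\zeta)}\le L,\qquad \rho,\sigma\in[1/L,L],\qquad \|\Psi_\ell\|_{L_2\to L_2}\le L\lambda^\ell\quad(\ell\ge0).$$

For $\theta\in\Theta_\zeta$, the process $X_t=\sum_{\ell\ge0}\Psi_\ell\varepsilon_{t-\ell}$ is the stationary solution of (1). We observe $X_t(s_l)$ for $s_l=l/N$, $0\le l\le N$ and $1\le t\le T$, and we put $n=T-p$.

**Remark 1.** The stationarity condition of Liu et al. (2016) asks that a scalar autoregression, whose coefficients dominate the norms of the $A_{\phi_i}$, be causal. Its moving average coefficients then dominate $\|\Psi_\ell\|_{L_2\to L_2}$. Every Hölder-smooth model satisfying their condition therefore lies in $\Theta_\zeta$ for some $L$ and $\lambda$.

Our analysis starts from the following identity. If $g$ is absolutely continuous, differentiating $A_hg(s)=\int_{s-1}^sh(x)g(s-x)\,dx$ gives
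$$(A_hg)'(s)=h(s)g(0)-h(s-1)g(1)+A_hg'(s).\tag{2}$$
Differentiation makes O–U noise essentially white, and the first two terms in (2) show that it also exposes $h$ itself. This is why the problem is well posed.

## 3. Estimation and choice of the sieve

### 3.1. Estimation

Fix an integer $q\ge1$ and let $N\ge q$. Call the intervals $[s_{l-1},s_l]$ *cells*. Group them into consecutive *blocks* of $q$ cells, allowing the last block to have between $q$ and $2q-1$ cells. We use two interpolation operators:

* $Jg$ is, on each block, the Lagrange polynomial through all grid values of $g$ in that block.
* $\bar Jg$ is the piecewise linear interpolant of $g$ at the block endpoints only.

Put $\tilde X_t=JX_t$ and $\bar X_t=\bar JX_t$. For $\mathbf h=(h_1,\dots,h_p)$, define
$$Z_t(\mathbf h)=\sum_iA_{h_i}\tilde X_{t-i},\qquad \bar Z_t(\mathbf h)=\sum_iA_{h_i}\bar X_{t-i}.$$

Let $Df$ be the step function equal to $N\{f(s_l)-f(s_{l-1})\}$ on the $l$th cell. For $\varrho\in[1/L,L]$, define
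$$\langle f,g\rangle_\varrho=\int_0^1Df\,Dg\,ds+\int fg\,d\mu_\varrho,\qquad \mu_\varrho=\frac{w_1}{N}\sum_{l=1}^{N-1}\delta_{s_l}+w_2(\delta_0+\delta_1),\tag{3}$$
where $\delta_s$ is a unit mass at $s$, $w_1=4N^2\sinh^2\{\varrho/(2N)\}$ and $w_2=N(e^{\varrho/N}-1)$. Both weights lie in $[c,C]$. The tridiagonal inverse of the correlation matrix $\Sigma_\varrho=(e^{-\varrho|s_l-s_{l'}|})$ shows that
$$\langle f,g\rangle_\varrho=2N\sinh(\varrho/N)\,\mathbf f^\top\Sigma_\varrho^{-1}\mathbf g,\tag{4}$$
where $\mathbf f,\mathbf g$ are the vectors of grid values.

Let $\mathcal S_k$ be the space of splines of order $r\ge2$ on $[-1,1]$ with simple knots at the multiples of $1/m$. Its dimension is $k=2m+r-1\asymp m$. Let $\hat\varrho$ be any statistic with values in $[1/L,L]$, for instance a constant. The estimator $\hat{\boldsymbol\phi}\in\mathcal S_k^p$ solves the linear system
$$\sum_{t=p+1}^T\big\langle\bar Z_t(\mathbf h),\,X_t-Z_t(\hat{\boldsymbol\phi})\big\rangle_{\hat\varrho}=0\qquad\text{for all }\mathbf h\in\mathcal S_k^p.\tag{5}$$
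If the system is singular, or its solution has maximum norm above $T$, we set $\hat{\boldsymbol\phi}=0$.

**Remark 2.** When $q=1$ we have $J=\bar J$, and (5) is generalized least squares. With $r=4$, it is the estimator of Liu et al. (2016), their likelihood being maximized over $\rho\in[1/L,L]$. When $q>1$, $\bar Z_t$ is an instrument for $Z_t$. The curves are too rough for high-order interpolation to approximate them better, but the bias of (5) depends only on covariances. The covariance of $X_t(\cdot)$ with $X_t(v)$ has a single kink, at $v$. Using only block endpoints $v$ in the instrument keeps every kink at a block boundary, where it does not affect the accuracy of $J$.

### 3.2. Choice of the number of knots

Write $\hat{\boldsymbol\phi}^{[m]}$ for the estimator with mesh $1/m$. Let $\mathcal D$ be the set of $m\in\{1,2,4,\dots\}$ with $(r+1)m\le N$ and $m\le T/\log^2T$. Given $\kappa>0$, set
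$$\hat m=\min\Big\{m\in\mathcal D:\ \|\hat{\boldsymbol\phi}^{[m]}-\hat{\boldsymbol\phi}^{[m']}\|_\infty\le\kappa\sqrt{m'\log T/T}\ \text{ for all }m'\in\mathcal D,\ m'\ge m\Big\}.\tag{6}$$

## 4. Theoretical properties

### 4.1. Sieve framework

For nonrandom $\varrho$, let $\boldsymbol\phi^*_\varrho\in\mathcal S_k^p$ solve the population equations
$$E\langle\bar Z_t(\mathbf h),X_t-Z_t(\boldsymbol\phi^*_\varrho)\rangle_\varrho=0,\qquad\mathbf h\in\mathcal S_k^p.$$
The bias is $\mathbf b_\varrho=\boldsymbol\phi^*_\varrho-\boldsymbol\phi$, and $\mathbf b=(b_1,\dots,b_p)$ denotes its value at $\varrho=\hat\varrho$. Define
$$\alpha=\min(\zeta,1),\qquad\eta=\min(\zeta,q)+\alpha.$$
Note that $\eta\ge\zeta$ whenever $q\ge\zeta-1$.

Let $\mathbf B_1,\dots,\mathbf B_{pk}$ be the basis of $\mathcal S_k^p$ obtained by placing one B-spline in one coordinate. Define $\mathbf e_i(x)\in\mathbb R^{pk}$ by requiring that the $i$th component of $\sum_a\beta_a\mathbf B_a$ equal $\mathbf e_i(x)^\top\boldsymbol\beta$ at $x$.

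### 4.2. Convergence rates

**Theorem 1.** *Let $0<\zeta\le r$ and $\theta\in\Theta_\zeta$. Suppose that $T\ge T_0$, $N\ge N_0$, $(r+1)m\le N$ and $m\log T\le c_0T$. Then:*

*(i) $\boldsymbol\phi^*_\varrho$ exists and is unique, and $\sup_\varrho\|\mathbf b_\varrho\|_\infty\le C(m^{-\zeta}+N^{-\eta})$.*

*(ii) With probability at least $1-CT^{-2}$, $\ \|\hat{\boldsymbol\phi}-\boldsymbol\phi-\mathbf b\|_\infty\le C\sqrt{m\log T/T}$.*

*(iii) For $1\le\nu<\infty$,*
$$E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_\nu\le C\big(\sqrt{m/T}+m^{-\zeta}+N^{-\eta}\big).$$
*The same bound holds for $\nu=\infty$ with $\sqrt{m\log T/T}$ in place of $\sqrt{m/T}$.*

Part (i) removes the factor $k^{3/2}$ from the bias bounds of Liu et al. (2016). Our main result shows that the resulting rates are optimal in both $T$ and $N$. Put $T_\nu=T$ for $1\le\nu<\infty$, and $T_\infty=T/\log T$.

**Theorem 2.** *Let $\zeta>0$ and $1\le\nu\le\infty$. For all $T\ge T_0$ and $N\ge1$,*
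$$c\big(T_\nu^{-\zeta/(2\zeta+1)}+N^{-\zeta}\big)\le\inf_{\check{\boldsymbol\phi}}\sup_{\theta\in\Theta_\zeta}E\|\check{\boldsymbol\phi}-\boldsymbol\phi\|_\nu\le C\big(T_\nu^{-\zeta/(2\zeta+1)}+N^{-\zeta}\big),$$
*where the infimum is over all estimators based on the grid observations. For $N\ge N_0$, the upper bound is attained by (5) with $r\ge\zeta$, $q\ge\zeta-1$ and*
$$m=\min\big\{\lceil T_\nu^{1/(2\zeta+1)}\rceil,\ \lfloor N/(r+1)\rfloor\big\}.$$

Thus a grid size of order $T_\nu^{1/(2\zeta+1)}$ is necessary and sufficient for the rate $T_\nu^{-\zeta/(2\zeta+1)}$. The term $N^{-\zeta}$ reflects an exact loss of identifiability. The proof exhibits two parameters, at a distance of that order, under which the grid observations have the same law for every $T$.

The maximum-norm rate can be attained without knowing $\zeta$.

**Corollary 1.** *Let $0<\zeta_0\le r$ and $q\ge r-1$. Let $\kappa$ in (6) be a sufficiently large constant, depending only on $p,L,\lambda,\zeta_0,r,q$. Then for each $\zeta\in[\zeta_0,r]$, $T\ge T_0$ and $N\ge N_0$,*
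$$\sup_{\theta\in\Theta_\zeta}E\|\hat{\boldsymbol\phi}^{[\hat m]}-\boldsymbol\phi\|_\infty\le C\big\{(\log T/T)^{\zeta/(2\zeta+1)}+N^{-\zeta}\big\}.$$

For linear interpolation and $\zeta\ge1$, Theorem 1 has $\eta=2$. This exponent is sharp.

**Theorem 3.** *Let $\phi_1\equiv\lambda$, $\phi_2=\dots=\phi_p=0$ and $\rho=\sigma=1$, a parameter that belongs to every $\Theta_\zeta$. Take $q=1$, with any choice of $m$ and $\hat\varrho$. If $T\to\infty$ and $N^4/T\to0$, then $P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_1\ge cN^{-2})\to1$.*

For example, let $\zeta>2$ and $N\asymp T^{1/(2\zeta+1)}$. The minimax $L_2$ rate is then $T^{-\zeta/(2\zeta+1)}$, while linear interpolation cannot do better than $T^{-2/(2\zeta+1)}$.

### 4.3. Asymptotic distributions

For $s\in[0,1]$, define
$$\mathbf h^\flat(s)=\big(h_1(s),h_1(s-1),\dots,h_p(s),h_p(s-1)\big)^\top,$$
$$Y_t=\big(X_{t-1}(0),-X_{t-1}(1),\dots,X_{t-p}(0),-X_{t-p}(1)\big)^\top,\qquad\Lambda=\operatorname{Var}(Y_t).$$
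Let $\mathsf P$ denote averaging over cells. Let $\Pi h$ be the step function obtained by averaging $h(s-u)$ over each rectangle in which $s$ ranges over a cell and $u$ over a block. Put
$$M(\mathbf h,\mathbf g)=\int_0^1(\mathsf P\mathbf h^\flat)^\top\Lambda\,(\mathsf P\mathbf g^\flat)\,ds+\sigma^2\sum_{i=1}^p\int_0^1\!\!\int_0^1\Pi h_i\,\Pi g_i\,ds\,du,\tag{7}$$
and let $\mathbf M$ be the matrix with entries $mM(\mathbf B_a,\mathbf B_b)$. Finally, set
$$\boldsymbol\Omega=\sigma^2(m/n)\mathbf M^{-1},\qquad v_i(x)^2=\mathbf e_i(x)^\top\boldsymbol\Omega\,\mathbf e_i(x).$$

**Theorem 4.** *Let $0<\zeta\le r$. Suppose that $m\to\infty$, $(r+1)m\le N$ and $m\log^5m/T\to0$. Along any sequence of parameters in $\Theta_\zeta$, we have $v_i(x)^2\asymp m/T$ uniformly in $i$ and $x$. Moreover, on an extended probability space there is $\mathbf G\sim N(0,\boldsymbol\Omega)$ such that*
$$\max_i\sup_{x\in[-1,1]}\frac{|\hat\phi_i(x)-\phi_i(x)-b_i(x)-\mathbf e_i(x)^\top\mathbf G|}{v_i(x)}=o_P\big(1/\sqrt{\log m}\big).$$
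*In particular, $\{\hat\phi_i(x)-\phi_i(x)-b_i(x)\}/v_i(x)\xrightarrow{d}N(0,1)$ for every $i$ and $x$.*

**Remark 3.** The covariance $\boldsymbol\Omega$ does not involve $\hat\varrho$, so $\rho$ need not be estimated consistently. Splines satisfy $\|h'\|_2\le Cm\|h\|_2$. Hence, by Pythagoras' theorem and the Poincaré inequality, uniformly on $\mathcal S_k^p$,
$$M(\mathbf h,\mathbf h)=\{1+O(m^2/N^2)\}\int_0^1\mathbf h^\flat(s)^\top\big\{\Lambda+\sigma^2\mathbf I_p\otimes\operatorname{diag}(1-s,s)\big\}\mathbf h^\flat(s)\,ds$$
when $m/N\to0$. The integral does not depend on $q$. In this regime the instruments therefore cost nothing in first-order variance.

To construct bands, let
$$\hat\Lambda=\frac1n\sum_{t=p+1}^TY_tY_t^\top,\qquad\hat\sigma^2=\frac1n\sum_{t=p+1}^T\sum_{l=1}^N\{X_{t-1}(s_l)-X_{t-1}(s_{l-1})\}^2.$$
Substitute these for $\Lambda$ and $\sigma^2$ to obtain $\hat{\mathbf M}$, $\hat{\boldsymbol\Omega}$ and $\hat v_i(x)$. For $0<\tau<1$, let $\hat c_\tau$ be the conditional $(1-\tau)$-quantile of $\max_i\sup_x|\mathbf e_i(x)^\top\mathbf G^*|/\hat v_i(x)$, where $\mathbf G^*\sim N(0,\hat{\boldsymbol\Omega})$ given the data.

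**Corollary 2.** *Assume the conditions of Theorem 4 and $(m^{-\zeta}+N^{-\eta})\sqrt{T\log m/m}\to0$. Then, uniformly over $\Theta_\zeta$,*
$$P\big\{|\hat\phi_i(x)-\phi_i(x)|\le\hat c_\tau\hat v_i(x)\ \text{ for all }i\text{ and all }x\in[-1,1]\big\}\to1-\tau.$$

## Appendix

We use the following facts about splines (Schumaker, 1981, Chapters 4 and 6). The B-splines are nonnegative, sum to one, and have supports of length at most $r/m$. For $1\le\nu\le\infty$,
$$\Big\|\sum_a\beta_a\mathbf B_a\Big\|_\nu\asymp m^{-1/\nu}|\boldsymbol\beta|_\nu.$$
If $\zeta\le r$, there is $\tilde{\boldsymbol\phi}\in\mathcal S_k^p$ with $\|\boldsymbol\phi-\tilde{\boldsymbol\phi}\|_\infty\le Cm^{-\zeta}$.

Let $W_\nu$ be the space of absolutely continuous functions on $[0,1]$ with norm $|g(0)|+\|g'\|_\nu$. Let $\mathcal H$ be $W_2$ with the inner product $f(0)g(0)+\int f'g'$. For a bounded linear functional $F$ on $C[0,1]$, write $\|F\|_*$ for its norm on $\mathcal H$. The squared Cameron–Martin norm of the noise is $\sigma^{-2}\{2\rho g(0)^2+\int(g'+\rho g)^2\}$. This norm is equivalent to that of $\mathcal H$, so $\operatorname{Var}F(\varepsilon_t)\asymp\|F\|_*^2$.

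Identity (2) gives
$$\|A_hg\|_{W_\nu}\le C\|h\|_\nu\|g\|_{W_1}\quad(\nu=2,\infty),\qquad\|A_hg\|_{(\zeta+1)}\le C\|h\|_{(\zeta)}\|g\|_{W_1}.\tag{A.1}$$
On each block, $(Jg)'$ and $(\bar Jg)'$ are combinations, with bounded coefficients, of the values of $Dg$ on that block. Hence $J$ and $\bar J$ are bounded on $C[0,1]$ and on each $W_\nu$, uniformly in $N$.

If $e\in W_1$ vanishes at the block endpoints, then $e'$ integrates to zero over every block and $\|e\|_1\le CN^{-1}\|e'\|_1$. Subtracting a constant from $\phi_i(s-\cdot)$ on each block in (2) yields
$$\|A_{\phi_i}e\|_{W_\infty}\le CN^{-\alpha}\|e'\|_1.\tag{A.2}$$

Call a kernel $R$ *regular with constant $H$* if, for all $v$ and $v'$,
$$\|R(\cdot,v)\|_{(\zeta+1)}\le H,\qquad\|R(\cdot,v)-R(\cdot,v')\|_{(\zeta+1)}\le H|v-v'|.$$

**Lemma 1.** *Let $\theta\in\Theta_\zeta$.*

*(i) For $\ell\ge1$, $\|\Psi_\ell g\|_{(\zeta+1)}\le C\lambda^\ell\|g\|_{W_1}$. Consequently, for $\ell\ge0$, $\Psi_\ell$ has norm at most $C\lambda^\ell$ on $W_1$, $\mathcal H$ and $W_\infty$.*

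*(ii) For $1\le i,j\le p$, $E\{X_{t-j}(u)X_{t-i}(v)\}=1_{\{i=j\}}\gamma(u,v)+R_{ij}(u,v)$, where $R_{ij}$ is regular with constant $C$.*

*(iii) For bounded linear functionals $F_i$ on $C[0,1]$, $\operatorname{Var}\sum_{i=1}^pF_i(X_{t-i})\ge c\sum_{i=1}^p\|F_i\|_*^2$.*

**Proof.** (i) Write $\phi_i$ as a Lipschitz function plus a uniformly small remainder. Differentiate the first part under the integral sign and apply (A.1) to the second. For every $\epsilon>0$, this gives
$$\|A_{\phi_i}g\|_{W_1}\le\epsilon\|g\|_{W_1}+C_\epsilon\|g\|_2.$$
If $\|g\|_{W_1}\le1$, the numbers $a_\ell=\lambda^{-\ell}\|\Psi_\ell g\|_{W_1}$ therefore satisfy $a_\ell\le\epsilon\sum_i\lambda^{-i}a_{\ell-i}+C_\epsilon'$. They are bounded once $\epsilon\sum_{i\le p}\lambda^{-i}\le1/2$. One more use of the recursion for $\Psi_\ell$, together with (A.1), proves (i).

(ii) Let $\Phi_i(u,v)=[A_{\phi_i}\gamma(u,\cdot)](v)$ and
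$$\Phi^-(u,v)=\int_0^u\phi_i(v-y)e^{-\rho(u-y)}dy,\qquad\Phi^+(u,v)=\int_u^1\phi_i(v-y)e^{-\rho(y-u)}dy.$$
Then $\Phi_i=\sigma^2(\Phi^-+\Phi^+)/(2\rho)$, and (2) gives
$$\partial_v\Phi_i=\phi_i(v)\gamma(u,0)-\phi_i(v-1)\gamma(u,1)+\tfrac12\sigma^2(\Phi^--\Phi^+).$$
Since $\|\Phi^\pm(\cdot,v)\|_{(\zeta+1)}\le C$, the kernel $\Phi_i$ is regular with constant $C$.

Put $\gamma_\ell(u,v)=E\{\varepsilon_t(u)(\Psi_\ell\varepsilon_t)(v)\}$. The formal power series $\sum\Psi_\ell z^\ell$ is a two-sided inverse of $I-\sum A_{\phi_i}z^i$, so also $\Psi_\ell=\sum_i\Psi_{\ell-i}A_{\phi_i}$. Hence $\gamma_\ell(u,\cdot)=\sum_i\Psi_{\ell-i}\Phi_i(u,\cdot)$ for $\ell\ge1$. Apply the $W_\infty$ bound of (i), in the variable $v$, to the $u$-derivatives of $\Phi_i$ and to their Hölder quotients. This shows that $\gamma_\ell$ is regular with constant $C\lambda^\ell$.

For $\ell=0$, the map $v\mapsto\gamma(\cdot,v)$ is bounded and Lipschitz in $W_1$. Now
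$$E\{X_{t-j}(u)X_{t-i}(v)\}=\sum_{\ell'+j=\ell+i}[\Psi_{\ell'}\gamma_\ell(\cdot,v)](u).$$
By (i), every term with $(\ell,\ell')\ne(0,0)$ is regular with constant $C\lambda^{\ell+\ell'}$. The term $(0,0)$ occurs exactly when $i=j$.

(iii) We have $\sum_iF_i(X_{t-i})=\sum_{j\ge1}F^\circ_j(\varepsilon_{t-j})$ with $F^\circ_j=\sum_{i\le\min(j,p)}F_i\Psi_{j-i}$. The variance is thus at least $c\sum_{j\le p}\|F_j^\circ\|_*^2$. The claim follows by induction from $\|F_j\|_*\le\|F_j^\circ\|_*+C\sum_{i<j}\|F_i\|_*$. ■

**Lemma 2.** *Fix $1\le i,j\le p$. Let $\xi$ range over the variables $\bar X_{t-i}(v)$ and $\bar X'_{t-i}(v)$, and put $g_\xi(u)=E\{\xi X_{t-j}(u)\}$. Then*
$$\|g_\xi\|_{W_1}\le C,\qquad\|(g_\xi-Jg_\xi)'\|_1\le CN^{-\min(\zeta,q)},\qquad\|(g_\xi-\bar Jg_\xi)'\|_1\le CN^{-\alpha}.\tag{A.3}$$
*If $G$ is a bounded linear operator on $C[0,1]$ and $(\nu,\nu')$ is $(1,\infty)$ or $(2,2)$, then*
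$$|E\langle A_h\bar X_{t-i},GX_{t-j}\rangle_\varrho|\le C\|h\|_\nu\sup_\xi\|Gg_\xi\|_{W_{\nu'}}.\tag{A.4}$$

**Proof.** Because $\bar X(v)=X(0)+\int_0^v\bar X'$, it suffices for (A.3) to treat two cases: $\xi=X_{t-i}(0)$, and the difference quotient of $X_{t-i}$ over a block $[v_1,v_2]$.

By Lemma 1(ii), $g_\xi=g_1+1_{\{i=j\}}g_2$. Here $\|g_1\|_{(\zeta+1)}\le C$, and $g_2$ is either $\gamma(\cdot,0)$ or $\{\gamma(\cdot,v_2)-\gamma(\cdot,v_1)\}/(v_2-v_1)$. Inside every block, $g_2''=\rho^2g_2$ and $|g_2|\le C$. Also $|g_2'|\le C$, except on $[v_1,v_2]$, where $|g_2'|\le CN$. So the Hölder norm of order $\zeta+1$ of $g_\xi$ is at most $C$ on all blocks but one, and at most $CN$ on that one.

The operator $J$ reproduces polynomials of degree $q$. On a block where this norm is $H$, subtracting a Taylor polynomial therefore gives $|(g_\xi-Jg_\xi)'|\le CHN^{-\min(\zeta,q)}$. The same holds for $\bar J$, with $q$ replaced by $1$. Summing over the blocks, whose lengths are $O(1/N)$, proves (A.3).

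For (A.4), the first term in (3) equals $\int(A_h\bar X_{t-i})'\,D(GX_{t-j})\,ds$. Expand the derivative by (2) and use $E\{\xi\,D(GX_{t-j})\}=\mathsf P(Gg_\xi)'$. Hölder's inequality in $s$ then bounds each of the three resulting terms. The second term in (3) is at most $C\|h\|_1\sup_\xi\|Gg_\xi\|_\infty$ in absolute value. ■

Define $pk\times pk$ matrices by
$$(\hat{\boldsymbol\Gamma}_\varrho)_{ab}=\frac mn\sum_t\langle\bar Z_t(\mathbf B_a),Z_t(\mathbf B_b)\rangle_\varrho,\qquad(\mathbf V_\varrho)_{ab}=\frac mn\sum_t\langle\bar Z_t(\mathbf B_a),\bar Z_t(\mathbf B_b)\rangle_\varrho,$$
and let $\boldsymbol\Gamma_\varrho$ and $\bar{\boldsymbol\Gamma}_\varrho$ be their expectations. Call $a$ and $b$ *neighbors* if the supports of the corresponding B-splines, reduced modulo 1, are within $3q/m$ of each other. At most $C(\ell+1)$ indices can be reached from a given index in $\ell$ steps between neighbors.

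**Lemma 3.** *Let $N\ge N_0$ and $(r+1)m\le N$.*

*(i) $\boldsymbol\Gamma_\varrho=\mathbf M+\mathbf K^{(0)}+w_1\mathbf K^{(1)}+w_2\mathbf K^{(2)}$, where the $\mathbf K^{(j)}$ do not depend on $\varrho$ and have entries bounded by $C/m$. The matrix $\bar{\boldsymbol\Gamma}_\varrho$ has a decomposition of the same form, with the same $\mathbf M$.*

*(ii) The eigenvalues of $\mathbf M$ lie in $[c,C]$, and $\|\boldsymbol\Gamma_\varrho^{-1}\|_1+\|\boldsymbol\Gamma_\varrho^{-1}\|_\infty\le C$.*

**Proof.** (i) The kernel $\gamma(u,v)-\sigma^2\min(u,v)$ has bounded mixed difference quotients, since its mixed derivative is $-\rho^2\gamma$. So does $R_{ij}$, by Lemma 1(ii). For a block $[v_1,v_2]$, the function $u\mapsto\min(u,v_2)-\min(u,v_1)$ is unchanged by $J$ and $\bar J$. Hence, for $v$ in the interior of this block,
$$E\{\bar X'_{t-i}(v)\tilde X'_{t-j}(u)\}=1_{\{i=j\}}\sigma^2\frac{1_{[v_1,v_2]}(u)}{v_2-v_1}+O(1).\tag{A.5}$$
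The covariances of $X$ are bounded and Lipschitz, so the covariances of $Y_t$ with $\tilde X'_{t-j}(u)$ and $\bar X'_{t-j}(u)$ are bounded. By (2),
$$DZ_t(\mathbf g)=(\mathsf P\mathbf g^\flat)^\top Y_t+\sum_j\mathsf PA_{g_j}\tilde X'_{t-j},$$
and similarly for $\bar Z_t(\mathbf h)$.

Now expand $E\int D\bar Z_t(\mathbf h)\,DZ_t(\mathbf g)\,ds$. The product of the two $Y_t$ terms gives the first term of (7). The leading part of (A.5) is the kernel of averaging over blocks, and it gives the second term of (7). The cross terms and the $O(1)$ part of (A.5) contribute at most $C\|\mathbf h\|_1\|\mathbf g\|_1$. The same bound holds for the two parts of $\mu_\varrho$. Since $\|\mathbf B_a\|_1\le C/m$, the decomposition follows. The argument is unchanged with $\bar J$ in place of $J$.

(ii) *Step 1: the matrix $\mathbf M$.* Each knot interval contains $n'\ge r$ complete cells, and they cover at least a third of it. A polynomial of degree below $r$ whose averages vanish on $r$ cells has $r$ zeros, and so is zero. Averaging over $n'$ equal cells is thus injective on these polynomials, and it tends to the identity as $n'\to\infty$. By rescaling and equivalence of norms,
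$$\|\mathsf P\mathbf h^\flat\|_2\ge c\|\mathbf h\|_2,\qquad\mathbf h\in\mathcal S_k^p.\tag{A.6}$$
Lemma 1(iii) gives $\Lambda\succeq c\mathbf I$, so the eigenvalues of $\mathbf M$ lie in $[c,C]$.

By (7), $\mathbf M_{ab}=0$ unless $a$ and $b$ are neighbors. Let $\mathbf R=\mathbf I-\mathbf M/\|\mathbf M\|_2$, so that $\|\mathbf R\|_2\le1-c$. Each row of $\mathbf R^\ell$ has at most $C(\ell+1)$ nonzero entries, and therefore $\|\mathbf R^\ell\|_\infty\le C\sqrt{\ell+1}\,(1-c)^\ell$. Summing the Neumann series gives $\|\mathbf M^{-1}\|_\infty=\|\mathbf M^{-1}\|_1\le C$.

*Step 2: coercivity.* The functions $1$ and $\iota(u)=u$ are orthonormal in $\mathcal H$ and are fixed by $\bar J$. The form $\|f\|_\varrho^2=\langle f,f\rangle_\varrho$ is a sum of squares of linear functionals. Applying Lemma 1(iii) to each of them gives
$$E\|\bar Z_t(\mathbf h)\|_\varrho^2\ge c\sum_i\big(\|A_{h_i}1\|_\varrho^2+\|A_{h_i}\iota\|_\varrho^2\big).$$
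Put $f_0=A_h1$ and $f_1=A_h\iota$. By (2),
$$h(s-1)=f_0(s)-f_1'(s),\qquad h(s)=f_0'(s)+h(s-1).$$
Moreover,
$$\|f_0\|_\infty\le\max_l|f_0(s_l)|+N^{-1/2}\|f_0'\|_2\le C\|f_0\|_\varrho+CN^{-1/2}\|h\|_2.$$
It follows that $\|\mathsf Ph^\flat\|_2\le C(\|f_0\|_\varrho+\|f_1\|_\varrho)+CN^{-1/2}\|h\|_2$. With (A.6), this yields $E\|\bar Z_t(\mathbf h)\|_\varrho^2\ge c\|\mathbf h\|_2^2$ on $\mathcal S_k^p$ for $N\ge N_0$.

Next apply (A.4) with $\nu=2$ and $G=A_{h_j}(J-\bar J)$. By (A.1) and (A.3),
$$|E\langle\bar Z_t(\mathbf h),Z_t(\mathbf h)-\bar Z_t(\mathbf h)\rangle_\varrho|\le CN^{-\alpha}\|\mathbf h\|_2^2.$$
After enlarging $N_0$, we obtain $\boldsymbol\beta^\top\boldsymbol\Gamma_\varrho\boldsymbol\beta\ge c|\boldsymbol\beta|_2^2$, and hence $\|\boldsymbol\Gamma_\varrho^{-1}\|_2\le C$.

*Step 3: the maximum norm.* Put $\mathbf K_\varrho=\boldsymbol\Gamma_\varrho-\mathbf M$. For any vector $\mathbf y$,
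$$|\mathbf K_\varrho\boldsymbol\Gamma_\varrho^{-1}\mathbf y|_\infty\le Cm^{-1/2}|\boldsymbol\Gamma_\varrho^{-1}\mathbf y|_2\le C|\mathbf y|_\infty.$$
The identity $\boldsymbol\Gamma_\varrho^{-1}=\mathbf M^{-1}-\mathbf M^{-1}\mathbf K_\varrho\boldsymbol\Gamma_\varrho^{-1}$ now gives the $\ell_\infty$ bound. The same argument for the transpose gives the $\ell_1$ bound. ■

Let $G_j=A_{\phi_j-\tilde\phi_j}J+A_{\phi_j}(I-J)$ and $U_t=\sum_jG_jX_{t-j}$, so that $X_t=Z_t(\tilde{\boldsymbol\phi})+U_t+\varepsilon_t$. Define vectors by
$$(\mathbf z_\varrho)_a=\frac mn\sum_t\langle\bar Z_t(\mathbf B_a),\varepsilon_t\rangle_\varrho,\qquad(\hat{\mathbf d}_\varrho)_a=\frac mn\sum_t\langle\bar Z_t(\mathbf B_a),U_t\rangle_\varrho,\qquad\mathbf d_\varrho=E\hat{\mathbf d}_\varrho.$$

**Lemma 4.** *(i) Let $Q$ be a bilinear form on $C[0,1]$ that is a finite sum of products of bounded linear functionals, and let $\|Q\|_{\rm HS}$ be its Hilbert–Schmidt norm on $\mathcal H$. Let each of $f_t$ and $g_t$ be one of $\varepsilon_t,X_{t-1},\dots,X_{t-p}$. For $x>0$, with probability at least $1-4e^{-x}$,*
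$$\Big|\frac1n\sum_t\{Q(f_t,g_t)-EQ(f_t,g_t)\}\Big|\le C\|Q\|_{\rm HS}\big(\sqrt{x/n}+x/n\big).$$

*(ii) Let $\zeta\le r$, $(r+1)m\le N$, $1\le x\le n$ and $\delta=\sqrt{mx/n}$. On an event $\mathcal E_x$ of probability at least $1-Cm^2e^{-x}$, the following hold for all $\varrho\in[1/L,L]$:*
$$|\mathbf z_\varrho|_\infty\le C\delta,\qquad|\mathbf z_\varrho-\mathbf z_\rho|_\infty\le C\delta m^{-1/2},\qquad|\hat{\mathbf d}_\varrho-\mathbf d_\varrho|_\infty\le C\delta m^{-\alpha},$$
$$\|\hat{\boldsymbol\Gamma}_\varrho-\boldsymbol\Gamma_\varrho\|_\nu+\|\mathbf V_\varrho-\bar{\boldsymbol\Gamma}_\varrho\|_\nu\le C\delta\qquad(\nu=1,\infty).$$
*Also, $E\sup_\varrho|(\mathbf z_\varrho+\hat{\mathbf d}_\varrho-\mathbf d_\varrho)_a|^\nu\le C(m/n)^{\nu/2}$ for each $a$ and each finite $\nu\ge1$.*

**Proof.** (i) Expand each $\varepsilon_t$ in an orthonormal basis of its Cameron–Martin space. Then $\sum_tQ(f_t,g_t)$ is a quadratic form in independent standard normal variables, with operator $\mathcal L_f^*(\mathbf I_n\otimes Q)\mathcal L_g$. Here $\mathcal L_f,\mathcal L_g:\ell_2\to\mathcal H^n$ are moving average operators. By Lemma 1(i) and Young's inequality, their norms are at most $C$.

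After symmetrization and diagonalization, the centered sum is $\sum_ja_j(\chi_j^2-1)$. The $\chi_j$ are independent standard normal variables, $|\mathbf a|_2\le C\sqrt n\|Q\|_{\rm HS}$ and $|\mathbf a|_\infty\le C\|Q\|_{\rm HS}$. Apply Lemma 1 of Laurent and Massart (2000) to the positive and negative coefficients separately. It shows that this sum exceeds $4|\mathbf a|_2\sqrt x+2|\mathbf a|_\infty x$ in absolute value with probability at most $4e^{-x}$.

(ii) All quantities are affine in $(w_1,w_2)$. Uniformity in $\varrho$ thus follows by treating the three parts of (3) separately.

For a B-spline $B$, identity (2) writes the map $g\mapsto D(A_BJg)$, from $\mathcal H$ to $L_2$, as $E_B+H_B$, where
$$E_Bg=g(0)\,\mathsf PB(\cdot)-g(1)\,\mathsf PB(\cdot-1),\qquad H_Bg=\mathsf PA_B(Jg)'.$$
We have
$$\|E_B\|_{\rm HS}+\|H_B\|_{\rm HS}\le C\|B\|_2\le Cm^{-1/2},\qquad\|H_B\|_{\rm op}\le C\|B\|_1\le C/m.$$
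Each functional $g\mapsto A_BJg(s)$ has norm at most $C/m$. The same statements hold for $\bar J$.

The form defining $(\mathbf z_\varrho)_a/m$ therefore has Hilbert–Schmidt norm at most $Cm^{-1/2}$, and its $\mu_\varrho$ part has norm at most $C/m$. The forms defining $(\hat{\mathbf d}_\varrho)_a/m$ are obtained by composing with the $G_j$. By (A.1) and (A.2), these operators have norm at most $C(m^{-\zeta}+N^{-\alpha})\le Cm^{-\alpha}$ on $\mathcal H$.

For the matrix entries, $E_B^*E_{B'}=0$ unless the indices are neighbors. Every product involving an $H$ factor has Hilbert–Schmidt norm at most $Cm^{-3/2}$, and the $\mu_\varrho$ part has norm at most $Cm^{-2}$. By (i), the entries therefore deviate from their means by at most $C\sqrt{x/n}$ for neighbors, and by at most $C\sqrt{x/(mn)}$ otherwise. Each row and each column of deviations has absolute sum at most $C\delta$.

A union bound over $O(m^2)$ forms defines $\mathcal E_x$. Integrating the tail bound in (i) gives the moment bound. ■

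**Proof of Theorem 1.** Let $\hat{\boldsymbol\beta}$, $\boldsymbol\beta^*$ and $\tilde{\boldsymbol\beta}$ be the coefficient vectors of $\hat{\boldsymbol\phi}$, $\boldsymbol\phi^*_\varrho$ and $\tilde{\boldsymbol\phi}$. We suppress $\varrho$, since all bounds are uniform in it. As $E\mathbf z=0$, the sample and population equations are
$$\hat{\boldsymbol\Gamma}(\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta})=\mathbf z+\hat{\mathbf d},\qquad\boldsymbol\Gamma(\boldsymbol\beta^*-\tilde{\boldsymbol\beta})=\mathbf d.\tag{A.7}$$
By (A.1)–(A.3), $\|G_jg_\xi\|_{W_\infty}\le C(m^{-\zeta}+N^{-\eta})$. Taking $\nu=1$ in (A.4) gives
$$|\mathbf d|_\infty\le C(m^{-\zeta}+N^{-\eta})\le Cm^{-\alpha}.$$
Together with Lemma 3(ii), this proves (i).

Take $x=4\log T$ in Lemma 4, so that $P(\mathcal E_x^c)\le CT^{-2}$. If $c_0$ is small, then on $\mathcal E_x$ the inverse $\hat{\boldsymbol\Gamma}^{-1}$ exists and is bounded on $\ell_1$ and $\ell_\infty$. By interpolation it is bounded on every $\ell_\nu$. The solution of (5) is then bounded by a constant, so it is not reset to zero. From (A.7),
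$$\hat{\boldsymbol\beta}-\boldsymbol\beta^*=\hat{\boldsymbol\Gamma}^{-1}\big\{\mathbf z+\hat{\mathbf d}-\mathbf d-(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\boldsymbol\Gamma^{-1}\mathbf d\big\}.\tag{A.8}$$
The right side is $O(\delta)$ in $\ell_\infty$, which proves (ii).

The error never exceeds $CT$, so $\mathcal E_x^c$ contributes at most $C/T$ to the risk. This gives (iii) for $\nu=\infty$. For finite $\nu$, (A.7) gives on $\mathcal E_x$
$$\|\hat{\boldsymbol\phi}-\tilde{\boldsymbol\phi}\|_\nu\le C|\mathbf d|_\infty+Cm^{-1/\nu}|\mathbf z+\hat{\mathbf d}-\mathbf d|_\nu.$$
The moment bound in Lemma 4(ii) and Jensen's inequality complete the proof. ■

**Proof of Theorem 2.** For $N\ge N_0$, the upper bound follows from Theorem 1(iii) and $\eta\ge\zeta$. For $N<N_0$, the zero estimator attains it.

For the lower bounds, take $\rho=\sigma=1$ and $\boldsymbol\phi=(h,0,\dots,0)$, where $h$ is smooth, supported in $[1/2,1]$, and satisfies $\|h\|_{(\zeta)}\le\lambda$. The function $A_hg$ vanishes on $[0,1/2]$ and depends only on the restriction of $g$ to $[0,1/2]$. Hence $A_h^2=0$, the parameter lies in $\Theta_\zeta$, and
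$$X_t=\varepsilon_t+A_h\varepsilon_{t-1}.\tag{A.9}$$
Fix a nonzero $\psi\in C_c^\infty(0,1)$ and a small constant $a>0$.

*The term in $N$.* Put
$$\chi(x)=aN^{-\zeta-2}\sum_{j=N}^{2N-1}\psi(2Nx-j),\qquad h=\chi''-\chi.$$
Then $\|h\|_{(\zeta)}\le Ca$. Also $\|h\|_1\ge caN^{-\zeta}$, because $\|\psi\|_1\le\|\psi''\|_1$.

Let $s$ and $v$ be grid points. The function $u\mapsto\chi(s-u)$ vanishes near every grid point, and $\partial_u^2\gamma(u,v)=\gamma(u,v)$ inside every cell. Two integrations by parts on each cell give
$$\int_0^1h(s-u)\gamma(u,v)\,du=0.$$
By (A.9), all autocovariances of the grid observations at nonzero lags vanish. The covariance at lag zero is unchanged when $h$ is replaced by $-h$. The observations are centered Gaussian, so they have the same law under $h$ and $-h$. By the triangle inequality, every estimator has $L_1$ risk at least $\|h\|_1$ at one of these two parameters. The bound for $L_\nu$ follows.

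*The term in $T$.* Let $P_h$ be the law of $(\varepsilon_0,X_1,\dots,X_T)$, with the curves observed completely. By (A.9), the chain rule and the Cameron–Martin formula,
$$\mathrm{KL}(P_h,P_0)\le CT\,E\|A_h\varepsilon_0\|_{\mathcal H}^2\le CT\|h\|_2^2.$$
The last step uses (2), by which the functional $g\mapsto(A_hg)'(s)$ has norm at most $C(|h(s)|+|h(s-1)|+\|h\|_2)$. Passing to the grid observations cannot increase the divergence.

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that a null and $M_0\ge2$ alternatives are pairwise at distance at least $2d$, and that each alternative has divergence at most $(\log M_0)/10$ from the null. Then the minimax risk is at least $cd$.

Let $m_*=\lceil T_\nu^{1/(2\zeta+1)}\rceil$ and $\psi_j(x)=am_*^{-\zeta}\psi(2m_*x-j)$ for $m_*\le j<2m_*$. Every sum of distinct $\psi_j$ is admissible when $a$ is small. For finite $\nu$, the Varshamov–Gilbert bound provides at least $2^{m_*/8}$ such sums that are at $L_1$ distance at least $cam_*^{-\zeta}$ from each other and from zero. Their divergences are at most $Ca^2m_*$. For $\nu=\infty$, use the $m_*$ functions $\psi_j$ themselves. They are separated by $cam_*^{-\zeta}$, and their divergences are at most $Ca^2\log m_*$. In both cases a small $a$ gives the lower bound $cm_*^{-\zeta}$. ■

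**Proof of Corollary 1.** Put $\delta_m=\sqrt{m\log T/T}$. For $\zeta\ge\zeta_0$, the class $\Theta_\zeta$ is contained in $\Theta_{\zeta_0}$ with $L$ replaced by $3L$. Apply Theorem 1(ii) with $\zeta_0$, and Theorem 1(i) with $\zeta$. With probability at least $1-CT^{-2}\log T$,
$$\|\hat{\boldsymbol\phi}^{[m]}-\boldsymbol\phi\|_\infty\le C_1\delta_m+C_2m^{-\zeta}\qquad\text{for all }m\in\mathcal D,$$
where $C_1$ does not depend on $\zeta$.

Let $m_0$ be the smallest $m\in\mathcal D$ with $C_2m^{-\zeta}\le C_1\delta_m$, or $\max\mathcal D$ if there is none. If $\kappa\ge4C_1$, then $\hat m\le m_0$ on this event. By (6), the error is then at most $(\kappa+C_1)\delta_{m_0}+C_2m_0^{-\zeta}$.

In the first case, minimality of $m_0$ bounds this by $C(\log T/T)^{\zeta/(2\zeta+1)}$. For large $T$, the second case occurs only if $m_0\asymp N$, and the bound is then $CN^{-\zeta}$. The exceptional event contributes at most $C\log T/T$ to the risk. ■

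**Proof of Theorem 3.** If the estimator is reset to zero, the claim is immediate. Otherwise, put $y_t=\int_0^1\tilde X_t$ and $y_t^\circ=\int_0^1(X_t-\tilde X_t)$. Taking $\mathbf h=(1,0,\dots,0)$ in (5) gives
$$\frac1n\sum_ty_{t-1}\int Z_t(\hat{\boldsymbol\phi}-\boldsymbol\phi)\,d\mu_{\hat\varrho}=\frac1n\sum_ty_{t-1}\int(\varepsilon_t+\lambda y^\circ_{t-1})\,d\mu_{\hat\varrho}.$$
In absolute value, the left side is at most
$$C\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_1\,\frac1n\sum_t\max_{i\le p}\|X_{t-i}\|_\infty^2,$$
and the average converges to a finite constant by the ergodic theorem. By Lemma 4(i), the right side equals $\lambda\mu_{\hat\varrho}([0,1])E(y_0y_0^\circ)+O_P(T^{-1/2})$.

In this model, $X_0$ is $\varepsilon_0$ plus an independent random constant function. Given the grid values of $\varepsilon_0$, its conditional mean solves $g''=g$ on each cell and interpolates those values. Integrating it gives $2N\tanh\{1/(2N)\}\int J\varepsilon_0$. Therefore
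$$E(y_0y_0^\circ)=\Big(2N\tanh\frac1{2N}-1\Big)\operatorname{Var}\int_0^1J\varepsilon_0\le-cN^{-2},$$
since the variance is at least $\min\gamma=1/(2e)$. As $T^{-1/2}=o(N^{-2})$, the result follows. ■

**Proof of Theorem 4.** We have $1/r\le|\mathbf e_i(x)|_2^2\le|\mathbf e_i(x)|_1=1$, so Lemma 3(ii) gives $v_i(x)^2\asymp m/T$.

Take $x=3\log m$ in Lemma 4 and write $\mathcal E=\mathcal E_x$. Then $P(\mathcal E)\to1$ and $\delta\asymp\sqrt{m\log m/T}\to0$. By (A.8), on $\mathcal E$,
$$|\hat{\boldsymbol\beta}-\boldsymbol\beta^*-\boldsymbol\Gamma_{\hat\varrho}^{-1}\mathbf z_\rho|_\infty\le C\delta(\delta+m^{-\alpha}+m^{-1/2}).\tag{A.10}$$
Note that $\mathbf z_\rho$ is evaluated at the true $\rho$.

Put $\sigma_N^2=\sigma^2N\sinh(\rho/N)/\rho=\sigma^2+O(N^{-2})$. By (4),
$$\operatorname{Cov}\big(\langle f,\varepsilon_t\rangle_\rho,\langle g,\varepsilon_t\rangle_\rho\big)=\sigma_N^2\langle f,g\rangle_\rho.$$
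Thus $\mathbf z_\rho=\sigma_N\sqrt{m/n}\sum_t\mathbf u_t$, where, given the past, $\mathbf u_t$ is centered Gaussian with a covariance $\mathbf C_t$, and $\sum_t\mathbf C_t=\mathbf V_\rho$.

Write $\bar{\boldsymbol\Gamma}_\rho=\mathbf M+\bar{\mathbf K}$, and let $\bar{\mathbf K}_\pm$ be the positive and negative parts of the symmetric matrix $\bar{\mathbf K}$. By Lemma 3(i),
$$(\bar{\mathbf K}_\pm)_{aa}\le\{(\bar{\mathbf K}^2)_{aa}\}^{1/2}\le Cm^{-1/2}.$$
On $\mathcal E$, we have $\|\mathbf V_\rho-\bar{\boldsymbol\Gamma}_\rho\|_2\le\epsilon$ with $\epsilon=C\delta$.

Let $\mathbf V^*=\mathbf M+\bar{\mathbf K}_++\epsilon\mathbf I$, and let $\pi_t$ be the indicator of the event $\sum_{t'\le t}\mathbf C_{t'}\preceq\mathbf V^*$. This indicator is determined by the past, and $\sum_t\pi_t\mathbf C_t\preceq\mathbf V^*$. With an independent standard normal vector $\mathbf N$, set
$$\mathbf W^*=\sum_t\pi_t\mathbf u_t+\Big(\mathbf V^*-\sum_t\pi_t\mathbf C_t\Big)^{1/2}\mathbf N.$$
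For each vector $\mathbf y$, the process
$$\exp\Big\{\sum_{t'\le t}\pi_{t'}\big(\mathrm i\,\mathbf y^\top\mathbf u_{t'}+\tfrac12\mathbf y^\top\mathbf C_{t'}\mathbf y\big)\Big\}$$
is a bounded martingale with mean one. Integrating out $\mathbf N$ first, we find $E\exp(\mathrm i\,\mathbf y^\top\mathbf W^*)=\exp(-\mathbf y^\top\mathbf V^*\mathbf y/2)$. So $\mathbf W^*\sim N(0,\mathbf V^*)$ exactly.

On $\mathcal E$, every $\pi_t$ equals one, and $\mathbf V^*-\mathbf V_\rho\preceq\bar{\mathbf K}_-+2\epsilon\mathbf I$. On a further extension of the space, write $\mathbf W^*=\mathbf W+\mathbf W'$, where $\mathbf W\sim N(0,\mathbf M)$ and $\mathbf W'\sim N(0,\bar{\mathbf K}_++\epsilon\mathbf I)$. The Gaussian maximal inequality, applied conditionally to the term in $\mathbf N$ and directly to $\mathbf W'$, gives
$$\Big|\sum_t\mathbf u_t-\mathbf W\Big|_\infty=O_P\Big(\sqrt{(\delta+m^{-1/2})\log m}\Big).\tag{A.11}$$

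Finally,
$$\boldsymbol\Gamma_{\hat\varrho}^{-1}\mathbf W=\mathbf M^{-1}\mathbf W-\boldsymbol\Gamma_{\hat\varrho}^{-1}\mathbf K_{\hat\varrho}\mathbf M^{-1}\mathbf W.$$
Each coordinate of $\mathbf K^{(j)}\mathbf M^{-1}\mathbf W$ is Gaussian with variance $O(1/m)$. By Lemma 3, the last term is therefore $O_P(\sqrt{\log m/m})$ in $\ell_\infty$.

Set $\mathbf G=\sigma\sqrt{m/n}\,\mathbf M^{-1}\mathbf W$, which has law $N(0,\boldsymbol\Omega)$. Combining the last bound with (A.10) and (A.11),
$$\sqrt{n/m}\,|\hat{\boldsymbol\beta}-\boldsymbol\beta^*-\mathbf G|_\infty=O_P\big\{\sqrt{\log m}\,(\delta^{1/2}+m^{-\alpha}+m^{-1/4})\big\}.$$
This is $o_P(1/\sqrt{\log m})$, because $\delta^{1/2}\log m\asymp(m\log^5m/T)^{1/4}\to0$. ■

**Proof of Corollary 2.** It suffices to argue along an arbitrary sequence of parameters in $\Theta_\zeta$. By Lemma 1(ii), $E\hat\sigma^2=\sigma^2+O(1/N)$. Lemma 4(i) then gives
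$$\|\hat\Lambda-\Lambda\|_2+|\hat\sigma^2-\sigma^2|=O_P(T^{-1/2}+N^{-1})=O_P(m^{-1/2}).$$
The eigenvalues of $(n/m)\boldsymbol\Omega$ lie in $[c,C]$. By (7), it follows that
$$\sqrt{n/m}\,\|\hat{\boldsymbol\Omega}^{1/2}-\boldsymbol\Omega^{1/2}\|_2+\max_i\sup_x|\hat v_i(x)/v_i(x)-1|=O_P(m^{-1/2}).\tag{A.12}$$

Let $S=\max_i\sup_x|\mathbf e_i(x)^\top\mathbf G|/v_i(x)$. Then $ES\le C\sqrt{\log m}$. Corollary 2.1 of Chernozhukov et al. (2014) applies to the supremum of the absolute value of a separable, centered Gaussian process with unit variances. It states that
$$\sup_yP(|S-y|\le\epsilon)\le4\epsilon(ES+1).$$
Perturbations of $S$ of order $o_P(1/\sqrt{\log m})$ thus change its distribution function by $o(1)$, uniformly.

By Theorems 1(i) and 4, the undersmoothing condition and (A.12), the statistic $\max_i\sup_x|\hat\phi_i(x)-\phi_i(x)|/\hat v_i(x)$ is such a perturbation. Now write $\mathbf G^*=\hat{\boldsymbol\Omega}^{1/2}\mathbf N^*$, with $\mathbf N^*$ standard normal and independent of the data, and compare it with $\boldsymbol\Omega^{1/2}\mathbf N^*$. By (A.12), the simulated supremum differs by $O_P(\sqrt{\log m/m})$ from a copy of $S$ that is independent of the data.

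The distribution function of the statistic, and in probability the conditional distribution function of the simulated supremum, are therefore uniformly close to the continuous distribution function of $S$. The coverage statement follows. ■

## References

Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bosq, D., 2000. *Linear Processes in Function Spaces*. Springer, New York.

Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2022. Yurinskii's coupling for martingales. arXiv:2210.00362.

Chen, X., Christensen, T.M., 2015. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188, 447–465.

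Chernozhukov, V., Chetverikov, D., Kato, K., 2014. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Dvoretzky, A., 1972. Asymptotic normality for sums of dependent random variables. In: *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. 2, pp. 513–535.

Huang, J.Z., 2003. Local asymptotics for polynomial spline regression. *Ann. Statist.* 31, 1600–1635.

Johannes, J., 2016. Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Lepskii, O.V., 1991. Asymptotically minimax adaptive estimation. I: Upper bounds. Optimally adaptive estimates. *Theory Probab. Appl.* 36, 682–697.

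Liu, X., Xiao, H., Chen, R., 2016. Convolutional autoregressive models for functional time series. *J. Econometrics* 194, 263–282.

Mas, A., Roche, A., 2026. Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Schumaker, L., 1981. *Spline Functions: Basic Theory*. Wiley, New York.

Sphabmixay, S., 2026. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

Su, Z.-Y., Sun, X., 2026. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

Yan, S., Yao, F., 2026. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Zhang, S., Wang, X., Lu, F., 2025. Minimax rates for learning kernels in operators. arXiv:2502.20368.
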